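\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{{\bf E}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\large Bilateral estimates for the Bell function\\
from one change of the Poisson parameter}

\vspace{6mm}
{\bf Abstract}
\end{center}

We give a short proof of the non-asymptotic estimates of Ostrovsky and Sirota for the Bell function $B(p,\beta)$, the moment of real order $p\ge1$ of a Poisson variable with mean $\beta>0$. One identity gives both the upper and the lower bounds. For $x=p/\beta\ge x_0>e$, the quantity $B^{1/p}(p,\beta)$ equals $p/(e\ln x)$ up to a relative error $C\ln\ln x/\ln x$, with an explicit $C=C(\beta,x_0)$. For $x\le2$ it lies between $\beta$ and $1.6912\ldots\beta$, and both constants are best possible. Some of the original estimates are false on part of their printed range; we give counterexamples and prove the corrected statements.

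\section{Definitions. Earlier results. The problem.}

{\bf Definition 1.1.} For $p,\beta>0$ the {\it Bell function} is
\begin{equation}
B(p,\beta)\stackrel{def}{=}e^{-\beta}\sum_{k=0}^\infty\frac{k^p\beta^k}{k!}.
\end{equation}
Writing $|\eta|_p=(\E|\eta|^p)^{1/p}$, we have $B^{1/p}(p,\beta)=|\tau|_p$ for a Poisson variable $\tau$ with mean $\beta$. In particular, by Jensen's inequality,
\begin{equation}\label{jensen}
B^{1/p}(p,\beta)\ge\beta,\qquad p\ge1,
\end{equation}
with equality only at $p=1$.

For integer $p$, the values $B(p,1)$ are the Bell numbers. The function of two variables gives the extremal moments of sums of independent non-negative random variables; see Schechtman [11].

Throughout, $x=p/\beta$. When $x>1$ we also put
\begin{equation}
L=\ln x,\qquad \delta=\frac{\ln L}{L},\qquad
R=\frac{eL}{p}\,B^{1/p}(p,\beta).
\end{equation}

The main result of Ostrovsky and Sirota [10, Sections 3--6] consists of the following estimates, in which all constants are positive:
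\begin{align}
&B^{1/p}(p,\beta)\le\frac{p/e}{L-\ln L}\,e^{1/L-1/x}, && x\ge2;\tag{I}\\
&R\le1+C_1(\beta)\,\delta, && x\ge2;\tag{II}\\
&R\ge1-C_2(\beta)\,\delta, && x\ge2;\tag{III}\\
&B^{1/p}(p,\beta)\le\frac{\beta p}{e\ln p}\Big(1+C_3\frac{\ln\ln p}{\ln p}\Big), && p\ge2;\tag{IV}\\
&K_-\,\beta\le B^{1/p}(p,\beta)\le K_+\,\beta, && x\le2.\tag{V}
\end{align}
There $K_-<1$ and $K_+\approx8.9758$, and (II), (III) are combined into $|R-1|\le C_0(\beta)\delta$. The function $B(p,\beta)$ is defined in [10] for $p\ge2$, while (I) and (V) are stated for $p\ge1$.

Three corrections are needed.
\begin{itemize}
\item If $x=e$ and $p>1$, then $\delta=0$, whereas $R>1$ by \eqref{jensen}. So (II) and the bound on $|R-1|$ fail there for every choice of constants, as does (IV) at $\beta=1$, $p=e$.
\item Since $B(p,\beta)\ge\E\tau=\beta$, estimate (IV) also fails as $\beta\to0$ with $p$ fixed. Its proof in [10] treats integer $\beta$.
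\item At $\beta=1$ the intermediate formula [10, (4.2)], as printed, bounds $B^{1/p}$ below by a quantity equivalent to $p/\ln p$. This contradicts (I). Our \eqref{low} takes its place.
\end{itemize}

{\bf The purpose of this note is to derive (I)--(V), with these corrections, from a single identity.}

We prove (I) and (V) for $p\ge1$, and (III) for $p\ge2$, on their whole stated ranges. For an arbitrary $x_0>e$, we prove (II) and the bound on $|R-1|$ for $p\ge1$, $x\ge x_0$, and (IV) for $\beta\ge1$, $p\ge x_0$.

Short proofs of the upper bounds are known. Both [10] and Ahle [2] use the moment generating function, and our general upper bound is the same as theirs. See also Acu, Adell and Ra\c{s}a [1], and the earlier work of Berend and Tassa [3].

The lower bounds have taken more work. In [10] one keeps a single term of the series, rounds its index and applies Stirling's formula; the ensuing calculations are omitted. Ahle [2, Section 2.2] reduces the case of integer $\beta$ to $\beta=1$ and quotes the asymptotic expansion of de Bruijn [4]. Khorunzhiy [9] obtains asymptotics in both variables from a local limit theorem. For $\beta=1$ and integer $p$, Grunwald and Serafin [7] prove bounds much finer than those needed here, by the saddle point method and a computer check. The proof below needs no Stirling formula, rounding or limit theorem, and uses no result of these papers.

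Its tools are classical. The exponential change of measure goes back to Esscher [6] and Cram\'er [5]. Our lower bound amounts to H\"older's inequality with an exponential weight, a device used for tail probabilities by, among others, Janson and Warnke [8]. The parameter \eqref{lam} is taken from [10]. What is added here is the observation that the same identity, with the same parameter, gives both sides.

\section{General method. Both estimates at once.}

Let $p\ge1$, $\beta>0$, $\lambda>0$, and put $\mu=\beta e^\lambda$, $t=\lambda/p$. Take a Poisson variable $\sigma$ with mean $\mu$, and set $\eta=\sigma e^{-t\sigma}$. Then
\begin{equation}\label{id}
\E\eta^p=e^{-\mu}\sum_{k=0}^\infty\frac{k^p(\mu e^{-\lambda})^k}{k!}
=e^{\beta-\mu}B(p,\beta).
\end{equation}

{\bf A. From above.} The maximum of $se^{-ts}$ is $1/(et)$, so $|\eta|_p\le1/(et)$.

{\bf B. From below.} Since $p\ge1$ and $e^{-t}-1\ge-t$,
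$$
|\eta|_p\ge\E\eta=\mu e^{-t}\exp\{\mu(e^{-t}-1)\}\ge\mu e^{-t(\mu+1)}.
$$

Together with \eqref{id}, this proves the following.

{\bf Proposition 2.1.} {\it For $p\ge1$, $\beta>0$, $\lambda>0$ and $\mu=\beta e^\lambda$,}
\begin{equation}\label{main}
\mu\,e^{-\lambda(\mu+1)/p}\ \le\ e^{(\beta-\mu)/p}\,B^{1/p}(p,\beta)\ \le\ \frac{p}{e\lambda}.
\end{equation}

It remains to substitute values of $\lambda$.

\section{Main result. One variable. The upper estimate.}

For $x>1$ choose
\begin{equation}\label{lam}
\lambda=\lambda_0\stackrel{def}{=}L-\ln L=L(1-\delta)\ge1.
\end{equation}
Then $\mu=p/L$, and \eqref{main}, multiplied by $eL/p$, reads
\begin{equation}\label{both}
e^{\delta-\lambda_0/p}\ \le\ e^{1/x-1/L}\,R\ \le\ \frac1{1-\delta}.
\end{equation}

{\bf Proposition 3.1.} {\it Let $p\ge1$, $\beta>0$. Estimate {\rm(I)} holds for all $x>1$. For $x\ge e$,
\begin{equation}\label{up}
R\le1+2\delta+\frac3L.
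\end{equation}
Hence {\rm(II)} holds for $x\ge x_0>e$ with $C_1=2+3/\ln\ln x_0$, independently of $\beta$.}

{\bf Proof.} The right half of \eqref{both} is (I). If $L\ge1$, then $0\le\delta\le1/e$, and $e^{1/L}\le1+(e-1)/L$ by convexity. Thus
$$
R-1\le\frac{e^{1/L}}{1-\delta}-1\le\frac{\delta+(e-1)/L}{1-1/e}\le2\delta+\frac3L.
$$
Finally, $1/L\le\delta/\ln\ln x_0$ for $x\ge x_0$. \hfill$\Box$

{\bf Remark 3.1.} On the domain $p\ge2$, $x\ge2$, this proves (II) for every $\beta$ for which it is true. If $\beta<2/e$, take $x_0=2/\beta$. If $\beta\ge2/e$, the domain contains the counterexample $x=e$.

\section{Main result. One variable. The lower estimate.}

{\bf Proposition 4.1.} {\it Let $p\ge1$, $\beta>0$. Then
\begin{align}
R&\ge\exp\Big\{\delta+\frac1L-\frac1x-\frac{\lambda_0}{p}\Big\}, && x>1,\label{low}\\
R&\ge1+\delta-\frac1{\beta L}, && x\ge e.\label{low2}
\end{align}
Hence {\rm(III)} holds for $x\ge x_0>e$ with $C_2=1/(\beta\ln\ln x_0)$.}

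{\bf Proof.} The left half of \eqref{both} is \eqref{low}. For $x\ge e$ we have $\lambda_0\le L\le L^2\le x$, so $1/L\ge1/x$ and $\lambda_0/p\le L/(\beta x)\le1/(\beta L)$. Now $e^s\ge1+s$ gives \eqref{low2}. For the last assertion use $1/L\le\delta/\ln\ln x_0$ again. \hfill$\Box$

Propositions 3.1 and 4.1 give the bilateral estimate
$$
|R-1|\le\max(C_1,C_2)\,\delta,\qquad p\ge1,\quad x\ge x_0>e.
$$
For example, take $x_0=e^e<16$. Then for $p\ge\max(1,16\beta)$,
\begin{equation}
\left|\frac{B^{1/p}(p,\beta)}{p/(e\ln(p/\beta))}-1\right|
\le\max\Big(5,\frac1\beta\Big)\,\frac{\ln\ln(p/\beta)}{\ln(p/\beta)}.
\end{equation}

Unlike (II), estimate (III) remains true at $x=e$, and we now extend it to the rest of its range.

{\bf Proposition 4.2.} {\it Estimate {\rm(III)} holds

{\rm(a)} for $\beta>0$, $p\ge1$, $x\ge e$, with $C_2=\max(5,1/\beta)$;

{\rm(b)} for $\beta>2/e$, $p\ge2$, $x\ge2$, with $C_2=1/6$.

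\noindent Consequently, for each $\beta>0$ it holds on the whole domain $p\ge2$, $x\ge2$.}

{\bf Proof.} (a) Proposition 4.1 covers $L\ge e$. For $1\le L\le e$, use \eqref{jensen} and $L-1\le L\ln L$:
$$
R\ge\frac{eL}{x}=e^{1-\lambda_0}\ge1-(L-1-\ln L)\ge1-L(L-1)\delta\ge1-5\delta.
$$

(b) Let $x\ge e$. Since $\lambda_0\ge1$, we have $e^{\lambda_0}-1\ge(e-1)\lambda_0\ge\lambda_0/\beta$. Division by $x$ gives $1/L-1/x\ge\lambda_0/p$, so $R\ge1$ by \eqref{low}.

Let $2\le x\le e$. Here $eL/x\ge(e\ln2)/2>0.94$ and $\delta\ge(\ln\ln2)/\ln2>-0.54$. Taking $\lambda=1/2$ in \eqref{main}, we get
$$
\frac{B^{1/p}(p,\beta)}{\beta}\ge\exp\Big\{\frac12-\frac1{2p}-\frac{1-\sqrt e/2}{x}\Big\}
\ge e^{(\sqrt e-1)/4}>1.17.
$$
Therefore $R>0.94\cdot1.17>1.09>1-\delta/6$.

For the last assertion, note that $\beta\le2/e$ and $p\ge2$ force $x\ge e$, so that (a) applies. \hfill$\Box$

{\bf Remark 4.1.} Estimate (III) does not extend to all $p\ge1$, $x\ge2$. At $p=1$, $x=2$ one has $R=(e\ln2)/2<1$ and $\delta<0$.

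\section{Main result. Two variables. Bounds from above.}

Let $p\ge1$, $x\le y$ and $u>0$. Take $\lambda=ux/y$ in \eqref{main}. By convexity, $(\mu-\beta)/p=(e^{ux/y}-1)/x\le(e^u-1)/y$, and so
\begin{equation}\label{unif}
B^{1/p}(p,\beta)\le\beta\,\frac{y}{eu}\,\exp\Big\{\frac{e^u-1}{y}\Big\}.
\end{equation}

{\bf Proposition 5.1.} {\it Estimate {\rm(IV)} holds for all real $\beta\ge1$ and $p\ge x_0>e$, with $C_3=2+3/\ln\ln x_0$.}

{\bf Proof.} Take $y=p$ and $u=\ln p-\ln\ln p$. The right side of \eqref{unif} becomes $\beta$ times the right side of (I) at $\beta=1$. The latter was bounded as required in the proof of Proposition 3.1. \hfill$\Box$

Let $w=0.8526\ldots$ be the root of $we^w=2$. With $y=2$ and $u=w$, inequality \eqref{unif} is the following statement.

{\bf Proposition 5.2.} {\it If $1\le p\le2\beta$, then $B^{1/p}(p,\beta)\le K_+\beta$, where}
\begin{equation}\label{K}
K_+=\exp\Big\{w+\frac1w-\frac32\Big\}=1.6912\ldots
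\end{equation}

The constant of [10] corresponds to the choice $y=u=2$.

\section{Main result. Two variables. Bounds from below.}

{\bf Proposition 6.1.} {\it On the domain $1\le p\le2\beta$, estimate {\rm(V)} holds with $K_-=1$ and with $K_+$ given by \eqref{K}. Neither constant can be improved on this domain.}

{\bf Proof.} The lower bound is \eqref{jensen}, which is an equality at $p=1$. The upper bound is Proposition 5.2. For $p=2\beta$ and $\lambda=w$ we have $\lambda\mu=p$, and the left half of \eqref{main} becomes
$$
B^{1/p}(p,\beta)\ge e^{-w/p}K_+\beta.
$$
Letting $p\to\infty$ shows that $K_+$ is best possible. \hfill$\Box$

\section{Closing remarks.}

{\bf A.} Proposition 6.1 gives the exact constants asked for in [10, Section 7, A].

{\bf B.} An approximation of $B(p,\beta)$ through the Lambert function is asked for in [10, Section 7, B]. Let $W>0$ solve $We^W=p/\beta$. With $\lambda=W$ we have $\mu=p/W$, and \eqref{main} gives, for all $p\ge1$ and $\beta>0$,
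$$
e^{-W}F\le B(p,\beta)\le F,\qquad
F=\Big(\frac pW\Big)^p\exp\Big\{\frac pW-p-\beta\Big\}.
$$
The upper bound is in [2, (8)]. The lower bound shows that it exceeds the moment $B(p,\beta)$ by a factor of at most $e^W\le1+p/\beta$.

\vspace{6mm}
\begin{center}{\bf References.}\end{center}

\noindent{\bf 1. A.-M. Acu, J. A. Adell, I. Ra\c{s}a.} {\it Explicit upper bounds for Touchard polynomials and Bell numbers.} Acta Math. Hungar. 172 (2024), 255--263.

\noindent{\bf 2. T. D. Ahle.} {\it Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.} arXiv:2103.17027 (2021).

\noindent{\bf 3. D. Berend, T. Tassa.} {\it Improved bounds on Bell numbers and on moments of sums of random variables.} Probab. Math. Statist. 30 (2010), 185--205.

\noindent{\bf 4. N. G. de Bruijn.} {\it Asymptotic Methods in Analysis.} Dover, New York, 1981.

\noindent{\bf 5. H. Cram\'er.} {\it Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.} Actualit\'es Sci. Indust. 736 (1938), 5--23.

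\noindent{\bf 6. F. Esscher.} {\it On the probability function in the collective theory of risk.} Skand. Aktuarietidskr. 15 (1932), 175--195.

\noindent{\bf 7. J. Grunwald, G. Serafin.} {\it Explicit bounds for Bell numbers and their ratios.} arXiv:2408.14182 (2024).

\noindent{\bf 8. S. Janson, L. Warnke.} {\it The lower tail: Poisson approximation revisited.} arXiv:1406.1248 (2014).

\noindent{\bf 9. O. Khorunzhiy.} {\it On asymptotic properties of Bell polynomials and concentration of vertex degree of large random graphs.} arXiv:1904.01339 (2019).

\noindent{\bf 10. E. Ostrovsky, L. Sirota.} {\it Non-asymptotic estimation for Bell function, with probabilistic applications.} arXiv:1712.08804 (2017).

\noindent{\bf 11. G. Schechtman.} {\it Extremal configurations for moments of sums of independent positive random variables.} Preprint, 2007.

\end{document}
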